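# Upper and Lower Neighborhoods Suffice on Combinatorial Complexes: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Combinatorial Complex Weisfeiler-Lehman (CCWL) test recolors each cell from four neighborhoods. The main theorem about this test says that the upper and lower neighborhoods already give its full expressive power. We prove the theorem from one weighted-sum identity, which shows that the reduced and full update rules are the same operation on every coloring that records cell degrees. We also examine the two assumptions of the original proof. Degrees cannot in general be omitted from the initial colors. The exclusion of free faces is needed for general complexes, but can be dropped for graphs, hypergraphs, simplicial complexes and regular cell complexes.

## 1. Introduction

Combinatorial complexes give a common description of many domains used in topological deep learning (Hajij et al., 2022). A cell can receive messages from its boundary, from its co-boundary, and from cells with which it shares a boundary or co-boundary cell. These four channels overlap, so one would like to know which of them can be removed.

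Weisfeiler-Lehman (WL) tests make the question precise. Anonymous (2026), called *the source paper* below, studies the four-channel CCWL test. Its Theorem 4.8 states that lower and upper adjacency alone are as powerful as all four channels. The proof compares two sequences of colorings by an induction with shifted time indices. Within the induction, it projects each adjacency multiset, splits it by degree, removes repetitions from each part and reassembles the parts.

We show that one step of the two rules is the same step. Each shared cell divides a unit weight equally among the messages that pass through it to a given receiver. Adding the weights returns the two missing channels.

The source paper assumes that there are no free faces, and its proof starts from colors recording rank, boundary size and co-boundary size. We prove its theorem under these same assumptions. Its Definition 4.2 instead starts from ranks alone, and we show that the theorem is false in general under that reading.

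**Contributions:**

- **(Proof)** We give a self-contained, two-paragraph proof of the sufficiency theorem (Theorem 4.3). It needs no refinement lemmas, time shift or splitting of multisets.
- **(Extension)** A separate argument allows free faces on the four standard domains (Theorem 4.4 and Corollary 4.5).
- **(Necessity)** Explicit examples show that neither assumption can simply be deleted (Propositions 6.1 and 6.2).

## 2. Related Works

**Reduced Rules on Simplicial and Cell Complexes.** Bodnar et al. (2021a;b) proved that boundary and upper adjacency suffice for the cellular and simplicial WL tests. They remove the co-boundary by observing that each coface occurs in the upper multiset a predictable number of times. This counting idea is theirs, and both the source paper's proof and ours rest on it. Choi et al. (2026) extend their reduction to graded posets under additional conditions.

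**Refinement on the Hasse Diagram.** Vialle et al. (2026) show that boundary and co-boundary suffice on cell complexes. Baris (2026) treats graded posets and shows that this reduction can double the number of rounds, and no more. Those results rebuild adjacency from incidence, whereas the theorem considered here rebuilds incidence from adjacency.

**Combinatorial Complexes Studies.** The closest work is Appendix B.1 of the source paper, the only earlier proof of this theorem that we know. Our simplification compares the rules on a single coloring and replaces its multiset manipulations, Equations (16)–(23) there, by a closed formula.

## 3. Preliminaries

**Definition 3.1 (Combinatorial Complex).** *A combinatorial complex is a family of nonempty subsets of a finite set, called cells, together with a rank function into $\mathbb Z_{\ge0}$. Every singleton is a cell of rank $0$, and rank is nondecreasing under inclusion.*

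Write $\tau\prec\sigma$ if $\tau$ is a maximal proper subcell of $\sigma$. The source paper assumes that such incidences raise rank by one. Our examples satisfy this, and our two theorems do not need it.

**Definition 3.2 (Degrees and Free Cells).** *The boundary and co-boundary of $\sigma$ are*
$$\mathcal B(\sigma)=\{\delta:\delta\prec\sigma\},\qquad \mathcal C(\sigma)=\{\delta:\sigma\prec\delta\}.$$
*Their sizes are the degrees of $\sigma$. Members of $\mathcal C(\sigma)$ are its cofaces. A cell is free if it has exactly one coface.*

Having no free cells is the source paper's assumption of no free faces, as spelled out by the boundary coverage condition in its Appendix A.3. The opposite condition is automatic:

$$|\mathcal B(\delta)|\ne1\quad\text{for every cell }\delta.\tag{1}$$

Indeed, if $\tau\prec\delta$ and $v\in\delta\setminus\tau$, then $\{v\}$ lies in a maximal proper subcell of $\delta$ other than $\tau$.

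Theorems 4.3 and 4.4 use nothing about $\prec$ beyond (1) and their stated hypotheses. They therefore also apply to the usual incidence relations of regular cell complexes and of hypergraphs whose hyperedges have at least two nodes.

## 4. Combinatorial Complex Weisfeiler Lehman

Fix two complexes $X$ and $Y$. A *coloring* assigns a color to each cell of their disjoint union. We identify colorings that have the same color classes. A coloring is *balanced* if every class has as many cells in $X$ as in $Y$. It is *degree-aware* if cells of the same color have the same two degrees.

The source paper's Definition 3.2 allows a cell to be adjacent to itself, while its appendix does not. We cover both conventions, setting $\varepsilon=0$ for the first and $\varepsilon=1$ for the second.

**Definition 4.1 (Neighborhood Colors).** *For a coloring $c$, define the multisets*
$$
\begin{aligned}
c_{\mathcal B}(\sigma)&=\{\!\{c(\delta):\delta\in\mathcal B(\sigma)\}\!\},&
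c_\downarrow(\sigma)&=\{\!\{(c(\tau),c(\delta)):\delta\in\mathcal B(\sigma),\ \tau\in\mathcal C(\delta)\}\!\},\\
c_{\mathcal C}(\sigma)&=\{\!\{c(\delta):\delta\in\mathcal C(\sigma)\}\!\},&
c_\uparrow(\sigma)&=\{\!\{(c(\tau),c(\delta)):\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\}\!\},
\end{aligned}
$$
*where $\tau=\sigma$ is excluded if $\varepsilon=1$. The cell $\delta$ is the bridge of the pair $(c(\tau),c(\delta))$.*

An injective hash only renames colors, so we omit it from the update rules.

**Definition 4.2 (Full and Reduced Tests).** *The full rule $F$ and the reduced rule $R$ send $c$ to the colorings*
$$
\begin{aligned}
F(c)(\sigma)&=\big(c(\sigma),c_{\mathcal B}(\sigma),c_{\mathcal C}(\sigma),c_\downarrow(\sigma),c_\uparrow(\sigma)\big),\\
R(c)(\sigma)&=\big(c(\sigma),c_\downarrow(\sigma),c_\uparrow(\sigma)\big).
\end{aligned}
$$
*Each test iterates its rule from an initial coloring. It distinguishes $X$ from $Y$ if some iterate is not balanced.*

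The initial coloring in the source paper's proof is $c_{\deg}(\sigma)=(\operatorname{rk}\sigma,|\mathcal B(\sigma)|,|\mathcal C(\sigma)|)$. Its Theorem 4.8 is the case $c=c_{\deg}$ of the following statement, which also allows arbitrary additional cell features.

**Theorem 4.3.** *Suppose that $\varepsilon=0$, or that $\varepsilon=1$ and no cell is free. For every degree-aware coloring $c$ and every $t\ge0$,*
$$R^t(c)=F^t(c).$$
*In particular, the two tests distinguish the same pairs of complexes, at the same iteration.*

The proof is in Appendix A.1 and uses none of the results below.

When $\varepsilon=1$, a free cell is the bridge of no lower pair, so its coface never sees its color. If that coface is maximal, the free cell can carry the missing information itself.

**Theorem 4.4.** *Let $\varepsilon=1$, and suppose that the coface of every free cell has no cofaces. From any degree-aware coloring, the reduced test distinguishes $X$ from $Y$ if and only if the full test does.*

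**Corollary 4.5.** *Under either convention, the two tests started from a degree-aware coloring are equally powerful on finite graphs, hypergraphs with hyperedges of size at least two, simplicial complexes and regular cell complexes.*

Recording degrees does not change the power of the full test against which we compare.

**Proposition 4.6.** *The full test distinguishes the same pairs whether it starts from $c_{\deg}$ or from ranks alone. On simplicial complexes, including graphs, the same holds for the reduced test.*

These three statements are proved in Appendix A.2.

## 5. Combinatorial Complex Neural Networks

The weights used to prove Theorem 4.3 also apply to vector messages. Under its hypotheses, each $\delta\in\mathcal B(\sigma)$ is the bridge of $|\mathcal C(\delta)|-\varepsilon>0$ lower pairs of $\sigma$. Hence, for features $h$ and any message function $M$,

$$\sum_{\delta\in\mathcal B(\sigma)}M(h_\sigma,h_\delta)=\sum_{(\tau,\delta)}\frac{M(h_\sigma,h_\delta)}{|\mathcal C(\delta)|-\varepsilon},$$

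where $(\tau,\delta)$ ranges over the pairs defining $c_\downarrow(\sigma)$. The co-boundary formula is symmetric. Thus, if features retain the degrees and messages may read the bridge, a four-channel layer with sum aggregation can be written exactly as one two-channel layer. One concatenates each rescaled incidence message with the corresponding adjacency message.

## 6. Ablation of the Assumptions

**Ablation of Initial Degrees.** The reduced rule sees sums of the degrees of incident cells, and these sums need not reveal the degrees.

**Proposition 6.1.** *For each $\varepsilon\in\{0,1\}$, there are two complexes of dimension one without free cells such that, starting from ranks alone, the full test distinguishes them and the reduced test does not.*

**Ablation of Coverage.** Free cells below a non-maximal coface can prevent information from moving upward.

**Proposition 6.2.** *For $\varepsilon=1$, there are two complexes of dimension three such that, starting from $c_{\deg}$, the full test distinguishes them and the reduced test does not.*

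The constructions are in Appendix A.3.

## 7. Conclusion

Under the assumptions of the source paper's proof, the boundary and co-boundary multisets are weighted sums over the lower and upper multisets. The reduced and full rules therefore coincide, which proves the sufficiency theorem. Neither assumption can be deleted in general, although free faces cause no loss of distinguishing power on the four standard domains.

## A. Proofs

### A.1. The Main Theorem

***Proof of Theorem 4.3.*** Let $b_y$ and $k_y$ be the boundary and co-boundary sizes shared by all cells of color $y$. Write a multiset of colors as a formal sum of symbols $[y]$. A cell $\delta\in\mathcal B(\sigma)$ of color $y$ is the bridge of exactly $k_y-\varepsilon$ pairs in $c_\downarrow(\sigma)$. This number is positive, because $\sigma\in\mathcal C(\delta)$ and, if $\varepsilon=1$, $\delta$ is not free. Likewise, a cell $\delta\in\mathcal C(\sigma)$ of color $y$ is the bridge of $b_y-\varepsilon$ pairs in $c_\uparrow(\sigma)$, a positive number by (1). Giving each bridge total weight one yields

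$$
c_{\mathcal B}(\sigma)=\sum_{(x,y)\in c_\downarrow(\sigma)}\frac{[y]}{k_y-\varepsilon},
\qquad
c_{\mathcal C}(\sigma)=\sum_{(x,y)\in c_\uparrow(\sigma)}\frac{[y]}{b_y-\varepsilon},
\tag{2}
$$

where the sums count multiplicities.

By (2), the two extra entries of $F(c)(\sigma)$ are functions of $R(c)(\sigma)$, and these functions are the same for all cells of $X$ and $Y$. Hence $F(c)=R(c)$. This coloring has $c$ as its first entry, so it is again degree-aware, and the equality iterates. ∎

### A.2. Free Faces and Initial Colors

For the remaining results, write $c\sqsubseteq d$ if $c(\sigma)$ determines $d(\sigma)$. By definition, $F(c)\sqsubseteq R(c)\sqsubseteq c$. If $c\sqsubseteq d$, applying the map from $c$-colors to $d$-colors entrywise gives $F(c)\sqsubseteq F(d)$ and $R(c)\sqsubseteq R(d)$. If moreover $c$ is balanced, then so is $d$, since its classes are unions of $c$-classes.

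***Proof of Theorem 4.4.*** Let $c^0$ be the initial coloring. Since $F^t(c^0)\sqsubseteq R^t(c^0)$, the full test succeeds whenever the reduced test does.

Suppose that the reduced test fails. By finiteness, it reaches a balanced, degree-aware coloring $c\sqsubseteq c^0$ with $R(c)=c$. Put
$$d(\sigma)=(c(\sigma),c_{\mathcal B}(\sigma)).$$
We show that $d$ is balanced and $F(d)=d$. Then $d=F^t(d)\sqsubseteq F^t(c^0)$ for all $t$, so the full test also fails.

**(i) Boundary colors.** The second identity in (2) still holds, and the first recovers the colors of the non-free boundary cells. Since $R(c)=c$, the color $c(\sigma)$ therefore determines $c_{\mathcal C}(\sigma)$ and the non-free part of $c_{\mathcal B}(\sigma)$. By subtraction from $|\mathcal B(\sigma)|$, it also determines the number of free boundary cells.

Call a cell *exposed* if this number is positive. Being free and being exposed both depend only on the $c$-color. On unexposed cells, $c$ and $d$ have the same classes. By hypothesis, exposed cells lie in no boundary. Hence $d(\sigma)$ determines $d_{\mathcal B}(\sigma)$.

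**(ii) Balance.** Let $D$ be a $d$-class of exposed cells. Choose a $c$-class $A$ of free cells that meets their boundaries. Every member of $D$ has the same number $m\ge1$ of boundary cells in $A$.

If $\tau\in A$ has coface $\delta$, then
$$c_\uparrow(\tau)=\{\!\{(c(\rho),c(\delta)):\rho\in\mathcal B(\delta)\setminus\{\tau\}\}\!\}.$$
This multiset is nonempty by (1), so together with $c(\tau)$ it determines $d(\delta)$. Since $R(c)=c$, the cofaces of all members of $A$ lie in one $d$-class, which must be $D$. Consequently,
$$|A\cap X|=m|D\cap X|,\qquad |A\cap Y|=m|D\cap Y|.$$
As $c$ is balanced, $|D\cap X|=|D\cap Y|$. The unexposed $d$-classes are $c$-classes, so $d$ is balanced.

**(iii) Co-boundary colors.** We claim that $c(\sigma)$ determines $|\mathcal C(\sigma)\cap D|$ for every $d$-class $D$. For unexposed $D$, this follows from (i). For exposed $D$, take $A$ and $m$ as in (ii). If $\sigma\in A$, the count is $1$. Otherwise, exactly $m|\mathcal C(\sigma)\cap D|$ pairs in $c_\uparrow(\sigma)$ have the color of $A$ as their first entry. This proves the claim, so $d(\sigma)$ determines $d_{\mathcal C}(\sigma)$.

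**(iv) Adjacent colors.** We finish with the standard reconstruction of adjacency from incidence (compare Baris, 2026). A bridge $\delta\in\mathcal B(\sigma)$ contributes to $d_\downarrow(\sigma)$ the pairs $(x,d(\delta))$, where $x$ runs over $d_{\mathcal C}(\delta)$ with one copy of $d(\sigma)$ removed. By (iii), this contribution depends only on $d(\sigma)$ and $d(\delta)$. By (i), $d(\sigma)$ therefore determines $d_\downarrow(\sigma)$. The argument for $d_\uparrow(\sigma)$ is symmetric. Thus $F(d)=d$. ∎

***Proof of Corollary 4.5.*** It suffices to check (1) and the hypothesis of Theorem 4.4, since Theorem 4.3 then covers $\varepsilon=0$. For graphs and hypergraphs, both hold because every edge has at least two nodes and no cofaces.

For regular cell complexes, including simplicial complexes, we use the diamond property: the face poset with a least element adjoined is graded, and every interval of length two has exactly two middle elements (Björner, 1984). Thus every cell of positive dimension has at least two boundary cells. Also, if $\tau\prec\delta\prec\gamma$, then $\tau$ has a second coface and is not free. ∎

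***Proof of Proposition 4.6.*** Let $r$ be the coloring by rank. From $F(r)\sqsubseteq c_{\deg}\sqsubseteq r$ we obtain
$$F^{t+1}(r)\sqsubseteq F^t(c_{\deg})\sqsubseteq F^t(r),$$
which proves the first assertion. For a $k$-simplex $\sigma$, the rank determines $|\mathcal B(\sigma)|$, and $r_\uparrow(\sigma)$ has $(k+2-\varepsilon)|\mathcal C(\sigma)|$ elements. Hence $R(r)\sqsubseteq c_{\deg}\sqsubseteq r$, and the same argument applies to $R$. ∎

### A.3. Counterexamples

***Proof of Proposition 6.1.*** We use hypergraphs, with nodes of rank $0$ and hyperedges of rank $1$. In each example, no hyperedge contains another and every node lies in at least two hyperedges. Thus $\prec$ is node-hyperedge incidence and no cell is free.

**Case 1** ($\varepsilon=1$). Let $X$ have nodes $u_i$ and $w_{ij}$ for $1\le i,j\le6$. Its hyperedges are the 36 sets $\{u_i,w_{ij}\}$ and the six sets $W_j=\{w_{1j},\dots,w_{6j}\}$. Let $Y$ have node set $\mathbb Z_{42}$ and hyperedges $\{i,i+1,i+2\}$. Each has 42 nodes and 42 hyperedges. The numbers of upper pairs at nodes and of lower pairs at hyperedges are as follows.

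| Cell | Number of pairs |
|---|---|
| $u_i$ | $6\cdot1=6$ |
| $w_{ij}$ | $1+5=6$ |
| $\{u_i,w_{ij}\}$ | $5+1=6$ |
| $W_j$ | $6\cdot1=6$ |
| any cell of $Y$ | $3\cdot2=6$ |

**Case 2** ($\varepsilon=0$). Let $X$ be the disjoint union of $K_9$ and its dual hypergraph, whose nodes are the 36 edges of $K_9$ and whose hyperedges are the nine stars. Let $Y$ have node set $\mathbb Z_{45}$ and hyperedges $\{i,i+1,i+2,i+3\}$. Each has 45 nodes and 45 hyperedges. Every cell of $X$ has $8\cdot2=16$ pairs, and every cell of $Y$ has $4\cdot4=16$.

In both cases, under the rank coloring $r$, all upper pairs are $(0,1)$ and all lower pairs are $(1,0)$. The counts therefore give $R(r)=r$. Since $r$ is balanced, the reduced test fails. The full test sees hyperedge sizes after one iteration, and only $X$ has hyperedges of size two. ∎

***Proof of Proposition 6.2.*** Given $(s_i)_{i\in\mathbb Z_4}$, take four disjoint sets $A_i$, each divided into two halves of size $s_i$. The cells of ranks $0,1,2,3$ are, respectively, the singletons, the halves, the sets $A_i$ and the unions $A_i\cup A_{i+1}$. Define $X$ by the sequence $(2,2,3,3)$ and $Y$ by $(2,3,2,3)$.

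Refine $c_{\deg}$ to $c$ by also labeling each node with the size of its half. This coloring is balanced, and it has a single color in rank $2$ and a single color in rank $3$. Since all nodes and halves are free, the only adjacency pairs are these:

- A node in a half of size $s$ has $s-1$ upper pairs, each formed by another node of that half and the half itself.
- A half has one upper pair, formed by a half of the same size and a $2$-cell.
- A $2$-cell has two upper pairs, each formed by a $2$-cell and a $3$-cell.
- A $3$-cell has two lower pairs, each formed by a $3$-cell and a $2$-cell.

Thus $R(c)=c$, so $c\sqsubseteq R^t(c_{\deg})$ for all $t$ and the reduced test fails.

In the full test, the color of $A_i$ records $s_i$ after one iteration. After two, the color of $A_i\cup A_{i+1}$ records $\{\!\{s_i,s_{i+1}\}\!\}$. The multiset $\{\!\{2,2\}\!\}$ occurs in $X$ and not in $Y$. ∎
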